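# THE MINIMAL SIGNAL FOR COUNTING THE SUBMODELS IN PIECEWISE AFFINE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to logarithmic factors, how strong the submodels of a piecewise affine map must be for their number to be recoverable from $N$ noisy datapoints. Strength is measured by the squared error, in noise units, of the best model with fewer submodels. With one regressor, strength of order $\log N$ suffices however many submodels there are. With two or more regressors, we prove that the threshold grows linearly with the total number of inequalities defining the regions, even for uniformly distributed data. Thus, in the worst case, a submodel cannot be detected until it outweighs the estimation error of the entire map. We also show that the obstruction disappears for well-shaped regions and separated submodels. In that case a multiscale single-linkage algorithm achieves optimal classification in linear time, at the smallest possible order of separation, $\log N$.

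**Keywords:** Piecewise affine functions, identification, model order selection, minimax lower bounds, clustering.

## 1. INTRODUCTION

This paper asks when the number of submodels of a Piece-Wise Affine (PWA) map can be inferred from noisy data. On $\mathbb X=[0,1]^n$, let

$$f(x)=f_q(x)=[\,x^T\ 1\,]\bar\theta_q\quad\text{if }x\in\bar{\mathcal X}_q,\qquad q=1,\dots,\bar s. \tag{1}$$

The regions $\bar{\mathcal X}_q$ are closed convex polyhedra that cover $\mathbb X$ and have nonempty, disjoint interiors. Boundary points go to the lowest index. The Parameter Vectors (PVs) $\bar\theta_q$ are all different. We observe

$$y(k)=f(x(k))+\eta(k),\qquad k=1,\dots,N. \tag{2}$$

The regressors $x(k)$ are independent, with a common law $P$ that has a density. The noise samples are $\mathcal N(0,\sigma^2)$, independent of each other and of the regressors, and $\sigma$ is known. Piece-Wise ARX models whose regressor is the previous value of a white input vector have this form, so the lower bounds below also constrain hybrid system identification.

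Following Ferrari-Trecate and Muselli (2003), an algorithm achieves *optimal classification* if it returns $\bar s$ and, for each submodel, a set of datapoints all generated by that submodel. This is impossible when a simpler map explains the data equally well. Writing $\|\cdot\|$ for the $L^2(P)$ norm, we therefore define the *strength* of $f$ as

$$\rho(f)=\frac{N}{\sigma^2}\inf\big\{\|g-f\|^2:\ g\text{ is PWA with fewer than }\bar s\text{ regions}\big\}, \tag{3}$$

with $\rho(f)=\infty$ if $\bar s=1$. The question is how large $\rho(f)$ must be.

Ferrari-Trecate and Muselli (2003) estimate $\bar s$ by applying single-linkage clustering to the local regressions of Ferrari-Trecate *et al.* (2003). They prove optimal classification for sufficiently small noise, assuming that local fits straddling a boundary are isolated. Later methods select $\bar s$ through error bounds (Bemporad *et al.*, 2005), information criteria (Nakada *et al.*, 2005) or shrinkage (Breschi and Mejari, 2020). The guarantees of Lauer (2015) and Block *et al.* (2023) take the number of submodels as an input.

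For piecewise constant signals on the line, the answer is known. Energy of order $\log N$ per change suffices, regardless of the number of changes (Frick *et al.*, 2014; Verzelen *et al.*, 2023). For rectangular partitions of a lattice, the sufficient condition of Madrid Padilla *et al.* (2021) contains an additional factor that grows with the number of pieces. To our knowledge, the threshold for polyhedral partitions has not been determined.

Let $F$ bound the total number of inequalities defining the regions. In Sections 2 and 3 we prove that, for every $n\ge2$ and $N\ge F^5$, the critical strength for bounded maps lies between

$$c\,F/\log^3F\qquad\text{and}\qquad C\,F\log N .$$

The lower bound applies to all estimators, whatever their computational cost. In Section 4 we recover the logarithmic threshold under a regularity assumption, using single-linkage clustering. Section 5 treats the line and shows that the separation required in Section 4 has the right order.

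Throughout, $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line.

## 2. HIDING A SUBMODEL

We construct a map $f_*$ with $4M$ regions and a random map $f_\phi$ with $4M-1$ regions. Both have large strength, yet they generate almost the same distribution of datasets.

In this section $n\ge2$, $P$ is uniform, $\sigma=1$ and $M\ge2$ is even. The maps depend only on

$$w=Mx_1\in[0,M],\qquad t=3x_2-1\in[-1,2],$$

whose joint law is $dw\,dt/(3M)$. Fix an amplitude $\varepsilon>0$ with

$$\varepsilon^2\le 10^{-6}M^{-4}. \tag{4}$$

Some PVs will coincide. They are made distinct in Section 3. The construction has three steps.

**1. The floor.** Let

$$b(w)=-\tfrac1M\operatorname{dist}\big(w,\{\tfrac12,1,\tfrac32,\dots,M-\tfrac12\}\big).$$

Both maps equal $1$ on $\{t\le b(w)\}$. Vertical cuts midway between the peaks of $b$ divide this set into $2M-1$ convex regions. Between the floor and the line $t=0$ lie $2M$ shallow valleys.

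**2. The larger model.** Above the floor, put

$$f_*=\varepsilon\,(1-t)_+/2 .$$

Its regions there are the $2M$ columns $\{j/2\le w\le(j+1)/2,\ b(w)\le t\le1\}$ and the rectangle $\{t\ge1\}$.

**3. The smaller models.** A *path* is a sequence $\phi_i=v_0+\dots+v_{i-1}$, $0\le i\le M$, with $|v_i|\le1/4$ and $v_{M-1-i}=-v_i$. Thus $\phi_0=\phi_M=0$, $\phi_{M-i}=\phi_i$ and $|\phi_i|\le M/8$.

The lines $w=a_i(t):=i+t\phi_i$ divide $\{t\ge0\}$ into $M$ *blocks*. Block $i$ has width $1+v_it$. Split it into the triangle

$$D_i=\{0\le t\le 1,\ a_i(t)\le w\le a_i(t)+(1-t)/2\}$$

and the remainder $B_i$. Attach to each piece the valley beneath it, and put

$$f_\phi=\varepsilon(1+v_it)\ \text{ on }D_i,\qquad f_\phi=0\ \text{ on }B_i .$$

Above $t=0$ the sides of these pieces have slopes $|dw/dt|\le M/8+1/2\le M$, while the floor has slopes $dw/dt=\pm M$. Hence the left boundary of each piece is a convex function of $t$ and its right boundary is concave. All regions are therefore convex. In both maps, each region is cut from $\mathbb X$ by at most five inequalities.

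We first show that no region can be spared in either model.

**Lemma 1.** For every path, $\rho(f_\phi)\ge N\varepsilon^2$. Moreover, $\rho(f_*)\ge cN\varepsilon^2$.

*Proof.* Let $f$ be either map. Suppose that $g$ is PWA with at most $4M-1$ regions and that $\|g-f\|^2\le\varepsilon^2$.

For $1\le j\le4M-1$, let $W_j$ be the set where $(w,t)$ lies in the square with centre $(j/4,-1/(8M))$ and side $1/(16M)$. These sets are equally spaced translates of one box, and $P(W_j)=1/(768M^3)$. They lie below the floor for even $j$, where $f=1$, and above it for odd $j$, where $|f|\le0.1$.

Put $\tau=1/(3072M^4)$, and say that a region $Y$ of $g$ *serves* $j$ if $P(Y\cap W_j)\ge\tau$. Every $j$ is served by some region. By Markov's inequality and (4),

$$P(|g-f|>0.1)\le100\varepsilon^2<\tau/2. \tag{5}$$

We claim that no region serves two indices. We use the Brunn–Minkowski inequality in the following form: a convex combination of two convex sets has volume at least the smaller of their volumes.

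Suppose that $Y$ serves $j<j'$. Then $Y\cap W_{j+1}$ contains a convex combination of $Y\cap W_j$ and $Y\cap W_{j'}$, so $Y$ also serves $j+1$. Let $g_Y$ be the submodel of $g$ on $Y$. By (5), the convex sets

$$Y\cap\{|g_Y|\le0.2\},\qquad Y\cap\{|g_Y-1|\le0.1\}$$

both have probability greater than $\tau/2$. So does the set of their midpoints, which lies in $Y$. On that set $g_Y\in[0.35,0.65]$, and hence $|g_Y-f|>0.1$. This contradicts (5) and proves the claim.

Consequently $g$ has exactly $4M-1$ regions, and each of them meets some $W_j$. This gives the bound for $f_\phi$.

Now let $f=f_*$. Fix a region $Y$ of $g$ and a point $p\in Y\cap W_j$. For $z\in Y$ with $t(z)\ge3/2$, set $z_\alpha=p+\alpha(z-p)\in Y$. The points $z_{1/5}$ and $z_{2/5}$ have $0<t<1$, and $z=4z_{2/5}-3z_{1/5}$. With $e=g_Y-f_*$, it follows that

$$|e(z)-4e(z_{2/5})+3e(z_{1/5})|=\varepsilon\,(t(z)-1)/2\ge\varepsilon/4 .$$

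Square this inequality, apply Cauchy–Schwarz and integrate over $z$. The maps $z\mapsto z_\alpha$ have Jacobians at least $5^{-n}$, so

$$\int_Ye^2\,dP\ge c\,\varepsilon^2P(Y\cap\{t\ge3/2\}).$$

Summing over $Y$ gives $\|g-f_*\|^2\ge c\varepsilon^2$. □

Put $h_\phi=(f_\phi-f_*)/\varepsilon$. Then $|h_\phi|\le2$, and $h_\phi=0$ below the floor and for $t>1$. In block $i$, for $0\le t\le1$ and $\zeta=w-a_i(t)$,

$$h_\phi=(1+v_it)\,\mathbf 1\{\zeta\le(1-t)/2\}-(1-t)/2. \tag{6}$$

The factor $1+v_it$ makes (6) integrate to zero across the block at every height. The triangles therefore reproduce the kink of $f_*$ on average, without using an additional region. The next lemma shows that the remaining oscillations are nearly orthogonal for different paths.

**Lemma 2.** For any two paths $\phi,\phi'$,

$$\int h_\phi h_{\phi'}\,dP\le\frac{C}{M}Z,\qquad Z=\sum_{i=0}^{M/2}\frac1{1+|\phi_i-\phi_i'|}.$$

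*Proof.* Write $h=h_\phi$, $h'=h_{\phi'}$ and $\Delta_i=|\phi_i-\phi_i'|$. The valleys have total area at most $1/2$, and $Z\ge1$. By the symmetry of the paths, it is enough to show that block $i$ of $\phi$ contributes at most $C/(1+\Delta_i)$ to $\iint hh'\,dw\,dt$. This is immediate if $\Delta_i<2$, so assume $\Delta_i\ge2$.

Cover the part of the block with $0\le t\le1$ by the segments

$$w(t)=i+\xi+pt,\qquad p=\phi_i+\xi v_i,\qquad \xi\in[0,1].$$

Fix one segment. If it meets block $j$ of $\phi'$, then $|i-j|\le|\phi_i-\phi_j'|+5/4$, because both blocks have width at most $5/4$. Also, $\Delta_i\le|\phi_i-\phi_j'|+|i-j|/4$. Hence

$$|p-\phi_j'|\ge\tfrac45\Delta_i-\tfrac12\ge\Delta_i/2. \tag{7}$$

In block $j$ of $\phi'$, put $\zeta=w-j-t\phi_j'$ and

$$G(\zeta,t)=(1+v_j't)\min\{\zeta,(1-t)/2\}-\zeta(1-t)/2 .$$

This function vanishes on both sides of the block and satisfies $|G|\le1$. Away from the line $\zeta=(1-t)/2$, we have $\partial_\zeta G=h'$ and $|\partial_tG|\le2$. By (7) the segment is not parallel to that line. Thus, almost everywhere along the segment,

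$$\frac{dG}{dt}=(p-\phi_j')\,h'+\partial_tG .$$

Split $[0,t_1]\subset[0,1]$ at the times when the segment changes block. Since $G=0$ at all these times, integration and (7) give

$$\Big|\int_0^{t_1}h'(w(t),t)\,dt\Big|\le\frac{2}{\Delta_i}(1+1+2)=\frac8{\Delta_i}. \tag{8}$$

The area element is $(1+v_it)\,d\xi\,dt$. Along the segment, the indicator in (6) is that of an interval of times. Hence $(1+v_it)h$ has supremum and total variation at most $C$. Integrating by parts with (8), and then integrating over $\xi$, gives the bound $C/\Delta_i$. □

It remains to choose paths that are rarely close to one another. We use the *unpredictable paths* of Benjamini *et al.* (1998), with a multiscale construction in the manner of Häggström and Mossel (1998). Their use in detection lower bounds is due to Arias-Castro *et al.* (2008).

Let $L=\lceil\log_2M\rceil$, and let $U_{l,k}$ be independent and uniform on $[-1,1]$. Put

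$$v_i=\frac1{4L}\sum_{l=0}^{L-1}U_{l,\lfloor i/2^l\rfloor},\qquad0\le i<M/2. \tag{9}$$

**Lemma 3.** Let $\phi,\phi'$ be drawn independently from (9). There is an absolute constant $C_0$ such that

$$\mathbb E\,e^{\gamma Z}\le(1-C_0L^3\gamma)^{-1}\qquad\text{for }0\le\gamma<(C_0L^3)^{-1}.$$

*Proof.* Write $Z=\sum_iz_i$, where $z_i=1/(1+|\phi_i-\phi'_i|)$. Let $\mathcal G_i$ be generated by the variables $U_{l,k},U'_{l,k}$ with $k2^l<i$. Then $z_0,\dots,z_i$ are $\mathcal G_i$-measurable.

For $1\le d\le M/2-i$, the interval $[i,i+d)$ contains a dyadic interval $[k2^l,(k+1)2^l)$ with $2^l\ge d/4$. The variable $U_{l,k}$ is independent of $\mathcal G_i$ and enters $\phi_{i+d}$ with coefficient $2^l/(4L)$. Given $\mathcal G_i$, the difference $\phi_{i+d}-\phi'_{i+d}$ therefore has a density at most $8L/d$, supported in $[-M,M]$. Thus $\mathbb E[z_{i+d}\mid\mathcal G_i]\le CL^2/d$, and

$$\mathbb E\Big[\sum_{j\ge i}z_j\ \Big|\ \mathcal G_i\Big]\le C_0L^3 .$$

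Conditioning successively, as in Khas'minskii's classical argument, gives

$$\mathbb E Z^r\le r!\,\mathbb E\sum_{i_1\le\dots\le i_r}z_{i_1}\cdots z_{i_r}\le r!\,(C_0L^3)^r .$$

Summing the exponential series completes the proof. □

## 3. THE THRESHOLD FOR COUNTING SUBMODELS

**Definition 1.** $\mathcal P_F$ is the class of maps (1) with $|f|\le\sigma$ whose regions are cut from $\mathbb X$ by at most $F$ linear inequalities in total.

Replacing $|f|\le\sigma$ with any fixed larger multiple of $\sigma$ changes only the constants below.

**Theorem 1.** There are constants $c,C>0$, depending only on $n$, with the following properties.

(i) For every $P$ and $1\le F\le N$, there is an estimator $s$ such that

$$\Pr(s=\bar s)\ge1-1/N\quad\text{for all }f\in\mathcal P_F\text{ with }\rho(f)\ge CF\log N .$$

(ii) Let $n\ge2$, let $P$ be uniform, and let $F\ge40$ and $N\ge F^5$. For every estimator $s$ there is $f\in\mathcal P_F$ such that

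$$\rho(f)\ge cF/\log^3F\qquad\text{and}\qquad\Pr(s\ne\bar s)\ge0.45 .$$

*Proof.* By scaling, assume $\sigma=1$.

*Part (ii).* Take $M=2\lfloor F/40\rfloor$. The maps of Section 2 then use at most $20M\le F$ inequalities. Choose $\varepsilon$ by

$$N\varepsilon^2=c_1M/L^3,$$

where $c_1$ is a small constant. Since $N\ge M^5$, condition (4) holds and $N\varepsilon^4\le c_1^2$. By Lemma 1, $f_*$ and every $f_\phi$ have strength at least $cF/\log^3F$.

Let $\mathbb P_*$ be the law of the dataset under $f_*$. Let $\bar{\mathbb P}$ be its law under $f_\phi$, averaged over (9). Integrating out the Gaussian noise gives

$$\mathbb E_*\Big(\frac{d\bar{\mathbb P}}{d\mathbb P_*}\Big)^2=\mathbb E_{\phi,\phi'}\Big(\int e^{\varepsilon^2h_\phi h_{\phi'}}\,dP\Big)^N .$$

Use $e^a\le1+a+a^2$ for $|a|\le1$, followed by Lemmas 2 and 3. The right-hand side is at most

$$e^{16N\varepsilon^4}\,\mathbb E\exp\Big(\frac{CN\varepsilon^2}{M}Z\Big)\le\frac{e^{16c_1^2}}{1-Cc_1}.$$

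For small $c_1$ this is at most $1.01$. By Cauchy–Schwarz, the total variation distance between $\bar{\mathbb P}$ and $\mathbb P_*$ is then at most $0.05$.

To make the PVs distinct, subtract from the submodels distinct constants in $(0,\beta)$, depending only on the index of the region. For small $\beta$ the resulting maps belong to $\mathcal P_F$. This changes $\sqrt\rho$, and each data law in total variation, by at most $\beta\sqrt N$. We may therefore retain the bound on the strength while keeping the total variation distance below $0.1$.

The correct answers under the two laws are $4M$ and $4M-1$. The two error probabilities of any estimator thus sum to at least $0.9$. Hence the error probability is at least $0.45$ for $f_*$ or for some $f_\phi$.

*Part (i).* This is a standard least-squares argument. Let $J(g)=\sum_k(y(k)-g(x(k)))^2$.

Maps in $\mathcal P_F$ induce at most $N^{CF}$ partitions of any $2N$ points, since each inequality has at most $N^C$ possible traces. For a fixed partition, the vector of values of $g-f$ lies in a linear space of dimension at most $(n+1)F+1$. Apply the chi-square tail bound to the projection of the noise onto each of these spaces. With probability at least $1-1/(2N)$, all $g\in\mathcal P_F$ satisfy

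$$J(g)-J(f)\ge\tfrac12\sum_k(g-f)^2(x(k))-CF\log N .$$

To pass to the $L^2(P)$ norm we use Theorem 11.2 of Györfi *et al.* (2002). For a class of functions bounded by $B$, with empirical root mean square norm $\|\cdot\|_N$, it states that

$$\Pr\big(\exists h:\ \|h\|>2\|h\|_N+a\big)\le3\,\mathbb E[\mathcal K]\,e^{-Na^2/(288B^2)},$$

where $\mathcal K$ is the empirical $L^2$ covering number at radius $\sqrt2a/24$ on $2N$ samples. For the functions $g-f$ we have $B=2$. With $a^2=C'F\log N/N$ and $C'\ge1$, the preceding count gives $\mathcal K\le N^{CF}$. Taking $C'$ large, we obtain, with probability at least $1-1/N$,

$$J(g)-J(f)\ge\tfrac{N}{16}\|g-f\|^2-\lambda\quad\text{for all }g\in\mathcal P_F,\qquad\lambda=CF\log N. \tag{10}$$

Let $J_r$ be the infimum of $J$ over maps in $\mathcal P_F$ with at most $r$ regions, and define

$$s=\min\{r:\ J_r\le J_F+\lambda\}.$$

By (10), $J_{\bar s}\le J(f)\le J_F+\lambda$, so $s\le\bar s$. If $r<\bar s$ and $\rho(f)>32\lambda$, then

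$$J_r\ge J(f)+\rho(f)/16-\lambda>J_F+\lambda .$$

Hence $s=\bar s$. □

By (10), least squares reconstructs the entire map with $N\|g-f\|^2\le C\sigma^2F\log N$. Theorem 1 says that, up to logarithms, a single submodel can contribute as much as this total error and still be impossible to count. No penalty, validation scheme or clustering threshold avoids this.

In the plane, the result can be expressed through the number of submodels alone. The graph of regions sharing a boundary segment is planar, so $6\bar s$ inequalities always suffice. The maps in part (ii) have at most $F/5$ regions. For maps with at most $m\ge8$ submodels and $N\ge(5m)^5$, the critical strength therefore lies between $cm/\log^3m$ and $Cm\log N$.

## 4. MULTISCALE SINGLE-LINKAGE CLUSTERING

The maps of Section 2 have thin regions and nearly equal PVs. We now show that, once these features are excluded, the number of submodels no longer affects the threshold. No bound on $|f|$ is needed in this section. Distances are in the maximum norm, cubes are axis-parallel, and $d_q$ is the diameter of $\bar{\mathcal X}_q$.

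**Assumption 1.** For some $A\ge2$ and $\Lambda>0$, the density of $P$ lies in $[1/A,A]$, each region $\bar{\mathcal X}_q$ contains a cube of side $d_q/A$, and

$$NP(\bar{\mathcal X}_q)\ge\Lambda,\qquad N\int_{\bar{\mathcal X}_q}(f_q-f_r)^2\,dP\ge\Lambda\sigma^2\quad\text{for all }r\ne q. \tag{11}$$

The regions may have very different sizes, and $f$ may be continuous or discontinuous.

For a set $E$, define

$$\|\theta\|_E^2=\frac N{\sigma^2}\int_E\big([\,x^T\ 1\,]\theta\big)^2dx .$$

For a cube $Q$, let $a(Q)$ be its side and $\frac12Q$ the closed concentric cube with half that side. Put $u^2=C_1A\log N$, where $C_1$ is a sufficiently large constant. The algorithm takes $A$, $\sigma$ and a threshold $\ell$ as inputs, and has three steps.

**1. Local regression.** Call a dyadic cube $Q\subset\mathbb X$ *admissible* if $N\operatorname{vol}(Q)\ge u^2$. On each admissible cube, compute the least-squares Local Parameter Vector (LPV) $\theta_Q$. Call $Q$ *coherent* if $N\operatorname{vol}(Q)\ge(16A)^nu^2$ and

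$$\|\theta_Q-\theta_{Q'}\|_{Q'}\le2u\quad\text{for every admissible }Q'\subset Q. \tag{12}$$

This comparison across scales follows the idea of Lepski *et al.* (1997).

**2. Clustering.** For coherent cubes with $a(Q)\le a(Q')$, put

$$\delta(Q,Q')=\|\theta_Q-\theta_{Q'}\|_Q$$

if their centres are within distance $5A\,a(Q')$, and $\delta(Q,Q')=\infty$ otherwise. For equal sides, use the larger of the two possible values.

*Discrimination rule:* examine the coherent cubes in order of decreasing side. Retain $Q$ unless $\delta(Q,Q')\le\ell$ for some strictly larger cube $Q'$ already retained.

Apply single linkage to the retained cubes. That is, join two of them whenever $\delta\le\ell$, and take the connected components.

**3. Classification.** Return the number $s$ of clusters. For each cluster, return the set $\mathcal F_q$ of datapoints in the central halves $\frac12Q$ of its cubes, and the LPV of any one of these cubes.

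We write $\lesssim$ for inequalities valid up to a factor $A^C$. The analysis uses three elementary facts.

*(F1) With probability at least $1-1/N$, every admissible cube $Q\subset\bar{\mathcal X}_q$ satisfies $\|\theta_Q-\bar\theta_q\|_Q\le u$.*

To see this, use a basis of affine functions orthonormal for the uniform law on $Q$. The regression vectors then have squared norm at most $1+3n$. Their expected Gram matrix is at least $(N\operatorname{vol}(Q)/A)I\succeq(C_1\log N)I$. By the matrix Chernoff bound (Tropp, 2012), the empirical Gram matrix is at least $(N\operatorname{vol}(Q)/(2A))I$, except with probability $N^{-4}$. With the same exceptional probability, the projected noise has squared norm at most $C\sigma^2\log N$. Hence $\|\theta_Q-\bar\theta_q\|_Q^2\le2AC\log N\le u^2$. There are at most $2N$ admissible cubes, so a union bound applies.

*(F2) If $x\in\bar{\mathcal X}_q$ and $0<R\le d_q$, then the part of $\bar{\mathcal X}_q$ within distance $R$ of $x$ contains a dyadic cube of side at least $R/(4A)$.*

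This follows by shrinking the region towards $x$ by the factor $R/d_q$.

*(F3) If $E$ lies within distance $K\,a(Q)$ of the centre of $Q$, with $K\ge1$, then $\|\theta\|_E\le CK^{1+n/2}\|\theta\|_Q$.*

This follows by rescaling $Q$ to the unit cube.

From now on we work on the event in (F1), with $\Lambda\ge A^C\log N$ for a sufficiently large $C$. By (11), every dyadic cube of side at least $d_q/(4A)$ meets the volume requirement for coherence. Fix such a cube $Q_q\subset\bar{\mathcal X}_q$ for each $q$. It is coherent by (F1).

The next lemma replaces any assumption on the position of mixed LPVs.

**Lemma 4.** If $Q$ is coherent and $\bar{\mathcal X}_q$ meets $\frac12Q$, then $d_q\ge a(Q)/4$ and $\|\theta_Q-\bar\theta_q\|_Q\lesssim u$.

*Proof.* Among the regions meeting $\frac12Q$, let $\bar{\mathcal X}_p$ have the smallest diameter. Suppose that $d_p<a(Q)/4$. This region cannot cover $\frac12Q$. By connectedness, it shares a point $x\in\frac12Q$ with another region $\bar{\mathcal X}_r$, and $d_r\ge d_p$.

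Apply (F2) to both regions at $x$, with $R=d_p$. This gives admissible cubes $Q'\subset Q\cap\bar{\mathcal X}_p$ and $Q''\subset Q\cap\bar{\mathcal X}_r$. By (12) and (F1),

$$\|\theta_Q-\bar\theta_p\|_{Q'}\le3u,\qquad\|\theta_Q-\bar\theta_r\|_{Q''}\le3u .$$

Extending both estimates to $\bar{\mathcal X}_p$ by (F3) gives $\|\bar\theta_p-\bar\theta_r\|_{\bar{\mathcal X}_p}\lesssim u$, which contradicts (11).

Hence $d_q\ge a(Q)/4$. Apply (F2) at a point of $\bar{\mathcal X}_q\cap\frac12Q$, with $R=a(Q)/4$. We obtain a cube $Q'\subset Q\cap\bar{\mathcal X}_q$ of side at least $a(Q)/(16A)$, which is admissible. As before, $\|\theta_Q-\bar\theta_q\|_{Q'}\le3u$, and (F3) extends this estimate to $Q$. □

**Theorem 2.** There is a constant $C_2$, depending only on $n$, with the following property. Suppose that Assumption 1 holds and that

$$A^{C_2}\sqrt{\log N}\le\ell\le A^{-C_2}\sqrt\Lambda. \tag{13}$$

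Then, with probability at least $1-1/N$ and after relabelling the clusters:

(i) The classification is optimal: $s=\bar s$, and every datapoint in $\mathcal F_q$ was generated by submodel $q$.

(ii) The set from which $\mathcal F_q$ is collected has probability at least $A^{-C}P(\bar{\mathcal X}_q)$. The returned LPV $\theta_q$ satisfies $\|\theta_q-\bar\theta_q\|^2_{\bar{\mathcal X}_q}\le A^C\log N$.

The algorithm uses $O(A^nN)$ operations, whatever the value of $\bar s$.

*Proof.* Say that a coherent cube $Q$ *belongs* to $q$ if $\bar{\mathcal X}_q$ meets $\frac12Q$. Say that it is *full* for $q$ if, in addition, $a(Q)\ge a(Q_q)$. Every coherent cube belongs to some $q$. For coherent cubes with $a(Q)\le a(Q')$, we prove two claims.

*(a) If $Q$ belongs to $q$ and $Q'$ is full for $q$, then $\delta(Q,Q')\le\ell$.*

The centres are within distance $d_q+a(Q')/2\le5A\,a(Q')$. Lemma 4 and (F3) show that both LPVs are within $A^Cu$ of $\bar\theta_q$ in the norm $\|\cdot\|_Q$. For equal sides, the argument is symmetric. The claim follows from the left inequality in (13).

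*(b) If $Q$ is full for $q$, $Q'$ belongs to $r$, and $\delta(Q,Q')\le\ell$, then $r=q$.*

Lemma 4 and (F3) give $\|\bar\theta_q-\bar\theta_r\|_Q\lesssim u+\ell$. Since $d_q\le4A\,a(Q)$, a further application of (F3) gives the same bound on $\bar{\mathcal X}_q$. If $r\ne q$, this contradicts (11) and (13).

We next show, by induction on decreasing side, that every retained cube is full, and that each $q$ has a retained full cube once the side $a(Q_q)$ has been processed.

- If $Q$ belongs to $q$ and $a(Q)<a(Q_q)$, a strictly larger full cube for $q$ has already been retained. By (a), $Q$ is rejected.
- The cube $Q_q$ is either retained or within $\ell$ of a larger retained cube. By (b), the latter is full for $q$.

By (a), retained cubes of the same submodel are linked. By (b), cubes of different submodels are not. Hence $s=\bar s$.

Taking $Q'=Q$ in (b) shows that the central half of a full cube meets only one region. This proves (i). Part (ii) follows from $a(Q)\ge d_q/(4A)$, Lemma 4 and (F3).

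Finally, there are $O(N/\log N)$ admissible cubes on $O(\log N)$ levels. Their regressions are computed by binning the data and adding moments up the dyadic tree. Each cube is compared with $O(A^n)$ cubes at each level at least as coarse as its own. The total cost is $O(A^nN)$. □

Ferrari-Trecate and Muselli (2003) observed that, for small noise, an entire interval of thresholds gives optimal clustering. Condition (13) provides such an interval at any noise level. It is nonempty as soon as $\Lambda\ge A^{4C_2}\log N$, and its left endpoint involves neither the PVs nor their number.

## 5. EXAMPLES

In these examples $P$ is uniform and $\sigma=1$.

**Example 1: one regressor.** Theorem 1(ii) has no analogue for $n=1$. For $|f|\le1$, the condition $\rho(f)\ge C\log N$ suffices, by the usual change-point argument.

Take $A=2$. Call a pair of admissible intervals *discordant* if

$$\min_\theta\big(\|\theta-\theta_Q\|_Q+\|\theta-\theta_{Q'}\|_{Q'}\big)>2u .$$

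Let $s-1$ be the largest number of discordant pairs whose convex hulls have disjoint interiors. By (F1), each such hull has a breakpoint in its interior, so $s\le\bar s$.

Extending a neighbouring submodel over the shortest region changes $f$ there by at most $4$. All regions therefore have length at least $\rho(f)/(16N)$. At each breakpoint, choose a dyadic interval in the adjacent half of each of the two regions, with at least one eighth of that region's length. These intervals are admissible. Merging the two regions costs at least $\rho(f)$, so (F1) and (F3) bound the minimum above from below by $c\sqrt{\rho(f)}-2u$. All these pairs are discordant, and $s=\bar s$ with probability at least $1-1/N$.

**Example 2: the logarithm in Theorem 2 is necessary.** Divide $\mathbb X$ into $m$ congruent cubes with constant values $10,20,\dots,10m$. Let $\Lambda=\frac14\log m$ and $N\ge2m\Lambda$. For the alternative, halve a uniformly chosen cube and raise one half by $\sqrt{2m\Lambda/N}$.

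All these maps satisfy Assumption 1 with $A=2$. The second-moment calculation of Section 3 bounds the chi-square divergence by $e^{2\Lambda}/m=m^{-1/2}$. Taking $m$ of order $\sqrt N$ shows that no method can count the submodels under the condition $\Lambda\ge c\log N$ alone.

**Example 3: a power of $A$ is necessary.** Let $n\ge2$, $m\ge2$ and $0<\gamma\le1$. Put $f_q=\gamma(x_1-q/m)$ on the strips $(q-1)/m\le x_1\le q/m$. For the alternative, create one further region $\{x_2\le m^{-3}\}$ with value zero.

Both maps satisfy Assumption 1 with $A=m^3$ and $\Lambda=N\gamma^2/(12m^3)$. The Kullback–Leibler divergence between their data laws is $2\Lambda/m^2$. Thus $\Lambda\ge cA^{2/3}$ is necessary.

## 6. DISCUSSION AND CONCLUDING REMARKS

On the line, the evidence for each submodel can be assessed locally. From two regressors onwards, uncertainty in the other regions' boundaries can imitate a missing submodel, and the worst-case cost is linear in the size of the partition. Well-shaped regions and separated submodels prevent this imitation. Local regression with single linkage then succeeds at the optimal order of separation.

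Several questions remain. The bounds in Theorem 1 differ by logarithmic factors, and we have not optimized the requirement $N\ge F^5$. The estimator in part (i) requires global least-squares minimization; linear running time is proved only under Assumption 1. The maps in part (ii) have distinct but close PVs, so the theorem does not settle the threshold when large strength and pairwise separation are both imposed on thin regions. For $n\ge3$, the result is sharp in $F$ up to logarithms, but in terms of $\bar s$ alone it leaves a gap between $\bar s$ and $\bar s^2$.

Finally, the upper bounds assume independent regressors. Theorem 2 uses this assumption only through (F1), so its conclusions carry over to any Piece-Wise ARX experiment for which that local regression bound can be established.
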